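# On the Exact Moment Condition for Completeness with a Heavy-Tailed Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X=Z+\varepsilon$ in $\mathbb{R}^d$, where the error has a density and is independent of the instrument $Z$. Under a large support condition, $X$ is bounded complete for $Z$ when the characteristic function of $\varepsilon$ has no real zero. We ask when the same condition gives $L^p$-completeness. Suppose that the density of $Z$ is of exact order $(1+|z|)^{-a}$ and that $1<p<\infty$. Then it does so for all errors with a finite moment of order $m$ if and only if $m>a/(\sqrt p+\sqrt{p-1})^2$. We also find the exact threshold for symmetric unimodal errors on the line. In particular, a Student instrument makes all such errors with a zero-free characteristic function $L^2$-complete if and only if it has fewer than six degrees of freedom.

**Keywords:** completeness, heavy tails, instrumental variables, Wiener's tauberian theorem.

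## 1 Introduction

Given two random vectors $X$ and $Z$ and $1\le p\le\infty$, call $X$ *$L^p$-complete* for $Z$ when every real function $h\in L^p(\mathbb{P}^X)$ satisfies

$$\Big(\mathbb{E}[h(X)|Z]=0\ \text{ a.s.}\Big)\Longrightarrow\Big(h(X)=0\ \text{ a.s.}\Big).\tag{1.1}$$

The cases $p=1$ and $p=\infty$ are completeness and bounded completeness. Conditions of this type identify the nonparametric instrumental regression (Newey and Powell, 2003), and $p=2$ is the one used by Hilbert space methods (Darolles et al., 2011). Andrews (2017) and Hu and Shiu (2018) give examples and sufficient conditions.

D'Haultfoeuille (2006, 2011) studies (1.1) when, up to transformations, $X$ is the sum of $Z$ and an independent error. Following Ghosh and Singh (1966), he obtains bounded completeness from a large support and a characteristic function without zeros. Completeness costs much more. His result, which rests on Mattner (1992), requires an error that is either normal or has regular heavy tails and a characteristic function that is smooth outside a finite set. These conditions place no restriction on the tails of the instrument. Yet the class of functions in (1.1) depends on them, since heavier tails leave fewer integrable functions. Can the instrument close the gap between the two notions, and what must then be asked of the error?

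We answer this question for instruments whose density is of exact order $(1+|z|)^{-a}$. For $1<p<\infty$, the absence of zeros implies $L^p$-completeness for all errors with a finite moment of order $m$ exactly when

$$m>\frac{a}{(\sqrt p+\sqrt{p-1})^2}.$$

No regularity of the error density is needed. For symmetric unimodal errors on the line the threshold is lower, and we determine it as well. For $p=2$ it reads $m+1>(a-1)/6$, so that no moment is needed if $a<7$.

The closest earlier results come from harmonic analysis. By the weighted tauberian theorem of Beurling (1938), a density with a moment of order $m$ and a zero-free Fourier transform annihilates no nonzero function of growth $O(|x|^m)$. After smoothing, a function in $L^p(\mathbb{P}^X)$ is $O(|x|^{a/p})$, so this route requires $m\ge a/p$. Grzywny and Kwaśnicki (2023, Corollary 1.8) give general Liouville theorems for Lévy operators that likewise match growth with moments, tail bounds or smoothness of the symbol. They also construct a random walk with a slowly growing nonconstant harmonic function (their Theorem 1.9). Our counterexamples borrow from theirs the idea of very sparse jumps. What is new, to our knowledge, is that far fewer than $a/p$ moments suffice when $p>1$, and that the exact number can be found. For $p=2$, Beurling's $a/2$ becomes $a/(3+2\sqrt2)$.

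Section two states the results, and section three applies them to the nonparametric instrumental regression. Section four contains the proofs.

## 2 Main results

Throughout, $X$, $Z$ and $\varepsilon$ take values in $\mathbb{R}^d$, $\langle x\rangle=1+|x|$, and

$$X=Z+\varepsilon.\tag{2.1}$$

We use the following assumptions.

**A1.** $\varepsilon$ is independent of $Z$ and has a density $f$.

**A2.** The characteristic function $\psi$ of $\varepsilon$ has no zero in $\mathbb{R}^d$.

**A3.** $Z$ has a density $g$ such that $c\langle z\rangle^{-a}\le g(z)\le C\langle z\rangle^{-a}$ for all $z$, where $a>d$ and $0<c\le C<\infty$.

Under A1, condition A2 is necessary for every form of completeness: if $\psi(\xi)=0$, then $h(x)=\cos(\xi'x)$ violates (1.1). A3 is a quantitative version of the large support condition. A Student law with $\nu$ degrees of freedom satisfies it with $a=\nu+d$. Our positive results use only the lower bound on $g$, and the negative ones only the upper bound.

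### 2.1 General errors

For $1\le p<\infty$, let $\gamma_p=(\sqrt p+\sqrt{p-1})^2$.

**Theorem 2.1** *Suppose that (2.1) and A3 hold, and let $1<p<\infty$ and $m\ge0$.*

*1) If $m>a/\gamma_p$, then $X$ is $L^p$-complete for $Z$ for every error satisfying A1, A2 and $\mathbb{E}|\varepsilon|^m<\infty$.*

*2) If $m\le a/\gamma_p$, there is an error satisfying A1, A2 and $\mathbb{E}|\varepsilon|^m<\infty$ for which $X$ is not $L^p$-complete for $Z$. It can be chosen with an even, positive, smooth density and a law arbitrarily close to $\mathcal N(0,I_d)$ in total variation. The function violating (1.1) can be chosen smooth, with all its derivatives in $L^p(\mathbb{P}^X)$.*

*For $p=1$, the conclusion of 1) holds when $m\ge a$, and that of 2) when $m<a$.*

Above the threshold, $L^p$-completeness, bounded completeness and A2 are therefore equivalent. With a scalar Cauchy instrument, for instance, a moment of order $0.35$ is enough for $p=2$, while one of order $0.34$ is not. The positive statement for $p=1$ is essentially Beurling's theorem and is included for comparison.

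The constant arises as follows. A nonzero solution of $\mathbb{E}[h(X)|Z]=0$ has to grow along a sequence of jumps of the error. The moment condition makes long jumps rare, so each must bring a large gain, whereas integrability limits the gain. The proof shows that the two requirements are compatible only if the logarithm of the solution can be multiplied, from one jump to the next, by a factor $\theta>1$ such that $G_p(\theta)\le a/m$. Here

$$G_p(\theta)=\frac{\theta\,(1+(p-1)\theta)}{\theta-1}=2p-1+\frac{p}{\theta-1}+(p-1)(\theta-1).\tag{2.2}$$

For $p>1$, the minimum of $G_p$ is $\gamma_p$, attained at $\theta=1+\sqrt{p/(p-1)}$.

The theorem also qualifies Theorem 2.3(3) of d'Haultfoeuille (2006), according to which compactly supported errors are incomplete (see also Mattner, 1993). That statement needs a restriction on the tails of the instrument. Indeed, the density proportional to $e^{-t}$ on $[0,1]$ satisfies A2, and so gives completeness when $Z$ is Cauchy.

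### 2.2 Symmetric unimodal errors

The errors built for Theorem 2.1 have infinitely many modes. It is natural to ask whether a shape restriction removes the difficulty.

**A4.** $d=1$, and $f$ is even and nonincreasing on $(0,\infty)$.

For $1<p<\infty$, let

$$\gamma_p^*=\min_{\theta\ge p+1}G_p(\theta)=\begin{cases}\gamma_p&\text{if }p\le(1+\sqrt5)/2,\\ p(p+1)&\text{otherwise.}\end{cases}$$

**Theorem 2.2** *Suppose that (2.1) and A3 hold with $d=1$, and let $1<p<\infty$ and $m\ge0$.*

*1) If $m+1>(a-1)/\gamma_p^*$, then $X$ is $L^p$-complete for $Z$ for every error satisfying A1, A2, A4 and $\mathbb{E}|\varepsilon|^m<\infty$.*

*2) If $m+1\le(a-1)/\gamma_p^*$, there is an error satisfying A4 and having all the properties listed in part 2 of Theorem 2.1.*

Unimodality thus has three effects. It is worth one moment, it replaces the exponent $a$ of the instrument's density by the exponent $a-1$ of its tail probability, and it forces $\theta\ge p+1$. Since $\gamma_2=3+2\sqrt2$ and $\gamma_2^*=6$, the two theorems give the following.

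**Corollary 2.3** *Let $d=1$ in (2.1), let $Z$ be Student with $\nu$ degrees of freedom, and consider errors satisfying A1 and A2.*

*1) $X$ is $L^2$-complete for $Z$ for all such errors with finite variance if and only if $\nu<5+4\sqrt2$.*

*2) $X$ is $L^2$-complete for $Z$ for all such errors satisfying A4 if and only if $\nu<6$.*

### 2.3 Arbitrary instruments

Without A3 we do not obtain an exact threshold. We can show, however, that a suitable instrument always closes the gap, and that no instrument does so for all errors at once.

**Proposition 2.4** *Consider the model (2.1).*

*1) For every error density satisfying A2, there is a positive density for $Z$ such that, under A1, $X$ is complete for $Z$.*

*2) For every law of $Z$, there is an error satisfying A1 and A2 for which (1.1) is violated by a smooth function that belongs, with all its derivatives, to $L^p(\mathbb{P}^X)$ for every $p<\infty$.*

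## 3 Implications for the nonparametric instrumental regression

Consider the system

$$\begin{cases}Y=\varphi(X)+\eta\\ X=Z+\varepsilon\end{cases}\qquad\text{with }\mathbb{E}(\eta|Z)=0.\tag{3.1}$$

D'Haultfoeuille (2006, Propositions 3.1 and 3.2) identifies $\varphi$ when it is bounded or has a bounded derivative. With a heavy-tailed instrument, both bounds can be replaced by integrability conditions.

**Proposition 3.1** *Suppose that (3.1) holds, together with the assumptions of part 1 of Theorem 2.1 or of Theorem 2.2. Then $\varphi$ is identified in $L^p(\mathbb{P}^X)$. It is also identified in the class of $C^1$ functions such that $\mathbb{E}|\varphi(X)|<\infty$ and $\mathbb{E}|\nabla\varphi(X)|^p<\infty$.*

On the other side of the threshold, smoothness of the regression function does not help.

**Proposition 3.2** *Suppose that (3.1) holds with one of the errors given by part 2 of Theorem 2.1, Theorem 2.2 or Proposition 2.4. Then $\varphi$ is not identified in the class of smooth functions that belong, with all their derivatives, to $L^p(\mathbb{P}^X)$. In the case of Proposition 2.4, this holds for every $p<\infty$.*

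In particular, whatever the law of the instrument, A2 alone does not allow a bounded derivative to be replaced by a derivative with finite moments of all orders.

## 4 Proofs

For a kernel or measure $k$, write $k\star u(z)=\int u(z+t)\,k(dt)$. Then $\mathbb{E}[h(X)|Z]=f\star h(Z)$, and $k_1\star(k_2\star u)=(k_1*k_2)\star u$ whenever the integrals converge absolutely. Let $\hat k(\xi)=\int e^{i\xi't}k(dt)$, let $\mathcal S$ be the Schwartz class, and let $f_X$ be the density of $X$. A function is *rapidly decreasing* if it is $O(\langle t\rangle^{-N})$ for all $N$. The positive constants $c$ and $C$ may change from line to line.

We use Wiener's theorem in the following form (see Rudin, 1962, chapter 7).

**(W)** If $f\in L^1$ and $\hat f$ has no zero, then every $\chi\in\mathcal S$ with compactly supported $\hat\chi$ can be written as $v*f$ with $v\in L^1$.

### 4.1 Preliminaries

Suppose that A1–A3 hold, $1\le p<\infty$, $\mathbb{E}|h(X)|^p<\infty$ and $\mathbb{E}[h(X)|Z]=0$. Then $f\star h=0$ almost everywhere. Since $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$, A3 gives $f_X\ge c\langle\cdot\rangle^{-a}$. Hence both $|h|^p$ and $f\star|h|^p$ are integrable against $\langle x\rangle^{-a}dx$, and $h$ is a tempered distribution.

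If $\Phi\ge0$ is rapidly decreasing, then $\Phi(x-z)\le C\langle z\rangle^a\langle x\rangle^{-a}$. It follows that, for every $z$,

$$\Phi\star|h|^p(z)+(\Phi*f)\star|h|^p(z)\le C\langle z\rangle^a.\tag{4.1}$$

As $|h|\le1+|h|^p$, this also justifies the uses of Fubini's theorem below.

Fix $\phi\in\mathcal S$ with $\hat\phi$ compactly supported, and put $u=\phi\star h$ and $U=|u|$. The function $U$ is continuous. By Jensen's inequality and (4.1),

$$U(z)^p\le C\,|\phi|\star|h|^p(z)\le C\langle z\rangle^a.\tag{4.2}$$

Choose $\chi\in\mathcal S$ with $\hat\chi$ compactly supported and equal to one on the support of $\hat\phi$. Let $\tau>0$. By (W) and the density of $\mathcal S$ in $L^1$, there is $w_0\in\mathcal S$ such that $\|\chi-w_0*f\|_1\le\tau/\|\chi\|_1$. Put

$$w=\chi*w_0,\qquad\kappa=\chi*\chi-w*f,\qquad K=|\kappa|.$$

Then $\int K\le\tau$. Moreover $\kappa\star u=\phi\star h-(w*\phi)\star(f\star h)=u$. Since $K\le|\chi*\chi|+|w|*f$, (4.1) and (4.2) give, for every $z$,

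$$U(z)\le K\star U(z)<\infty,\qquad K\star U^p(z)\le C\langle z\rangle^a.\tag{4.3}$$

Both theorems rest on the next lemma.

**Lemma 4.1** *Let $p>1$, $b>0$, $s>0$ and $q\ge0$. Let $U\ge0$ be continuous, polynomially bounded and not identically zero. Suppose that for each $\tau>0$ there are a function $K\ge0$ and a constant $C_0$ such that $\int K\le\tau$, $\int\langle t\rangle^sK(t)dt<\infty$ and, for every $z$,*

*(a) $U(z)\le K\star U(z)<\infty$;*

*(b) $\int_{|t|\ge4\langle z\rangle}U(z+t)^pK(t)\,dt\le C_0\langle z\rangle^b$;*

*(c) $U(z)^q\int_{|t|\ge4\langle z\rangle}K(t)\,dt\le C_0$.*

*Then $G_p(\theta)\le b/s$ for some $\theta>1$ with $\theta\ge1+q$.*

**Proof.** Take $N\ge b$ such that $U\le C\langle\cdot\rangle^N$. Fix $\delta\in(0,1)$, put $\Gamma=5^{N/\delta}$, and take the kernel $K$ associated with $\tau=1/(16\Gamma)$. Constants may depend on these choices.

The function $\bar K(r)=\int_{|t|\ge r}K$ is continuous, so $\int\bar K(|t|)^{\delta-1}K(t)dt=\bar K(0)^\delta/\delta$. By this identity and dominated convergence, we can choose $L\ge1$ large and $c>0$ small so that

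$$\rho(t)=\Gamma(1+|t|/L)^s+c\,\bar K(|t|)^{\delta-1}\quad\text{satisfies}\quad\int\rho K\le\tfrac14.$$

*Construction of a path.* Let $U(z)>0$, and let $Q$ be the probability with density $t\mapsto U(z+t)K(t)/(K\star U)(z)$. By (a),

$$Q\{t:\ U(z+t)<\rho(t)U(z)\}\le\int\rho K\le\tfrac14.$$

By (a), (b) and Markov's inequality,

$$Q\{t:\ |t|\ge4\langle z\rangle,\ U(z)U(z+t)^{p-1}>4C_0\langle z\rangle^b\}\le\tfrac14.$$

Some $t$ lies outside both sets. Starting from a point $z_0$ with $U(z_0)>0$ and repeating this choice, we obtain a sequence $z_{k+1}=z_k+t_k$. Let $y_k=\log U(z_k)$. For every $k$,

$$y_{k+1}-y_k\ge\log\Gamma,\qquad y_{k+1}-y_k\ge s\log\langle t_k\rangle-C.\tag{4.4}$$

Call $k$ *long* if $|t_k|\ge4\langle z_k\rangle$. For long $k$, (c) gives $\bar K(|t_k|)\le C_0e^{-qy_k}$, and so

$$y_k+(p-1)y_{k+1}\le b\log\langle z_k\rangle+C,\qquad y_{k+1}\ge(1+(1-\delta)q)\,y_k-C.\tag{4.5}$$

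*Growth along the path.* If $k$ is not long, then $\langle z_{k+1}\rangle\le5\langle z_k\rangle$. If only finitely many indices were long, we would have $y_k\le Nk\log5+C$. This contradicts $y_k\ge y_0+k\log\Gamma$. There are thus infinitely many long indices.

Let $j<k$ be two consecutive ones. Then $\langle z_k\rangle\le5^k\langle z_{j+1}\rangle\le2\cdot5^k\langle t_j\rangle$. Also $bk\log5\le\delta k\log\Gamma\le\delta(y_k-y_0)$. Hence, by (4.4) and (4.5),

$$y_k+(p-1)y_{k+1}\le\frac bs\,(y_{j+1}-y_j)+\delta y_k+C.$$

For $j$ large, $y_k\ge y_{j+1}>y_j>0$. Dividing by $y_k$ and writing $r_k=y_{k+1}/y_k$, we get

$$1-\delta+(p-1)r_k\le\frac bs\Big(1-\frac1{r_j}\Big)+o(1).$$

Let $\theta_\delta$ be the upper limit of $r_k$ along the long indices. By the last display and (4.5),

$$1+(1-\delta)q\le\theta_\delta\le\frac{b}{s(p-1)},\qquad1-\delta+(p-1)\theta_\delta\le\frac bs\Big(1-\frac1{\theta_\delta}\Big).$$

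Now let $\delta\to0$ along a sequence on which $\theta_\delta$ converges. The limit $\theta$ satisfies $\theta\ge1+q$ and $1+(p-1)\theta\le(b/s)(1-1/\theta)$. The latter inequality forces $\theta>1$ and $G_p(\theta)\le b/s$. ∎

### 4.2 Theorem 2.1, part 1

Let $h$, $U$ and $K$ be as in section 4.1. Since $\mathbb{E}|\varepsilon|^m<\infty$ and $K\le|\chi*\chi|+|w|*f$, we have $\int\langle t\rangle^mK<\infty$.

Let $p>1$. By (4.2) and (4.3), if $U$ is not identically zero, Lemma 4.1 applies with $b=a$, $s=m$ and $q=0$, condition (c) being trivial. It gives $\gamma_p\le a/m$, which is excluded. Hence $U=0$.

Let $p=1$ and $m\ge a$. Take $\tau=1/4$, and take $L$ so large that $\omega(t)=(1+|t|/L)^a$ satisfies $\int\omega K\le1/2$. By (4.2), $M=\sup U/\omega$ is finite. Since $\omega(z+t)\le\omega(z)\omega(t)$, (4.3) gives $M\le M/2$. Again $U=0$.

In both cases $\phi\star h=0$ whenever $\hat\phi$ is smooth and compactly supported. The Fourier transform of $h$ therefore vanishes, and $h=0$ almost everywhere. ∎

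### 4.3 Theorem 2.2, part 1

By A4, $f=\int\mathbf 1_{[-r,r]}\,\lambda(dr)$ almost everywhere, for a positive measure $\lambda$ on $(0,\infty)$. We have

$$\int r^{m+1}\lambda(dr)=\tfrac{m+1}2\,\mathbb{E}|\varepsilon|^m<\infty,\qquad f_X(x)=\int\mathbb{P}(|Z-x|\le r)\,\lambda(dr).\tag{4.6}$$

Let $\Lambda$ be the sum of the restriction of $\lambda$ to $[1,\infty)$ and of its mirror image. This is a finite measure.

In section 4.1, take $\hat\phi$ and $\hat\chi$ with compact support in $\mathbb{R}\setminus\{0\}$. Then $\hat w$ vanishes near the origin, so $w=w_1'$ with $w_1\in\mathcal S$, and

$$w*\mathbf 1_{[-r,r]}(t)=w_1(t+r)-w_1(t-r).$$

The part of $f$ coming from $r<1$ is integrable and compactly supported. Therefore $K\le\Phi+\Phi*\Lambda$ for some rapidly decreasing $\Phi\ge0$. In particular $\int\langle t\rangle^{m+1}K<\infty$.

We now check (b) with $b=a-1$ and (c) with $q=p$. Fix $z$, and let $\Lambda_z$ be the restriction of $\Lambda$ to $\{|r|\ge2\langle z\rangle\}$. Constants below do not depend on $z$. If $|t|\ge4\langle z\rangle$ and $|r|<2\langle z\rangle$, then $|t-r|\ge|t|/2$. Thus

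$$K(t)\le C\langle t\rangle^{-a-2}+\Phi*\Lambda_z(t)\qquad\text{for }|t|\ge4\langle z\rangle.$$

On this range, (4.2) gives $U(z)^p+U(z+t)^p\le C\langle t\rangle^a$. The first term therefore contributes a bounded amount to both (b) and (c), and only $\Phi*\Lambda_z$ remains.

*Condition (c).* For $r\ge2\langle z\rangle$ and any $y$, the interval with centre $z+y$ and radius $r$ contains $[y-1,y+1]$. By (4.6) and A3, $f_X(z+y)\ge c\langle y\rangle^{-a}\Lambda_z(\mathbb{R})$. Hence, by (4.2),

$$U(z)^p\Lambda_z(\mathbb{R})\le C\int|\phi(y)|\langle y\rangle^a\,|h(z+y)|^pf_X(z+y)\,dy\le C\,\mathbb{E}|h(X)|^p.$$

*Condition (b).* Let $\Psi=\Phi*|\phi|$, which is rapidly decreasing. By (4.2),

$$(\Phi*\Lambda_z)\star U^p(z)\le C\int|h(x)|^p\int\Psi(x-z-r)\,\Lambda_z(dr)\,dx.\tag{4.7}$$

Let $|r|\ge2\langle z\rangle$ and $y=x-z-r$. One endpoint of $[x-|r|,x+|r|]$ is $z+y$. This interval thus contains a subinterval of length $\langle z\rangle$ whose points $v$ satisfy $\langle v\rangle\le2\langle z\rangle\langle y\rangle$. By A3,

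$$\mathbb{P}(|Z-x|\le|r|)\ge c\langle z\rangle^{1-a}\langle y\rangle^{-a}\ge c\langle z\rangle^{1-a}\Psi(y).$$

By (4.6), the inner integral in (4.7) is then at most $C\langle z\rangle^{a-1}f_X(x)$. This proves (b).

If $U$ were not identically zero, Lemma 4.1 with $s=m+1$ would give $\gamma_p^*\le(a-1)/(m+1)$, which is excluded. So $U=0$ for every admissible $\phi$. The Fourier transform of $h$ is then supported at the origin, and $h$ is almost everywhere a polynomial.

Suppose that this polynomial is nonzero, of degree $n$. Since $f\star|h|$ is finite almost everywhere, $\mathbb{E}|\varepsilon|^n<\infty$. Then $f\star h$ is a polynomial with the same leading term as $h$, which contradicts $f\star h=0$. ∎

### 4.4 Theorems 2.1 and 2.2, part 2

One construction serves for both theorems. Case I refers to Theorem 2.1, and case II, where $d=1$, to Theorem 2.2.

**Step 1: the error.** Let $\ell\ge2$ be an integer and $e_1$ the first basis vector. Take numbers $n_\ell\ge2$, $n_{k+1}\ge4n_k$, and positive weights $(c_k)_{k>\ell}$. Define

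$$\mu=\delta_0+\sum_{k>\ell}c_k(\delta_{n_ke_1}+\delta_{-n_ke_1})\quad\text{(case I)},\qquad\mu=\delta_0+\sum_{k>\ell}c_k\mathbf 1_{[-n_k,n_k]}(t)\,dt\quad\text{(case II)}.$$

We require $\mu(\mathbb{R}^d)<2$. Then $\hat\mu>0$ and, in both cases, $2\sum c_k<1$.

Let $\varepsilon=\varepsilon_0+\zeta$, where $\varepsilon_0$ has law $\mu/\mu(\mathbb{R}^d)$, $\zeta$ is standard normal, and $Z$, $\varepsilon_0$, $\zeta$ are independent. Then A1 and A2 hold, and $f$ is even, positive and smooth. The total variation distance between the laws of $\varepsilon$ and $\zeta$ is at most $\mu(\mathbb{R}^d)-1$. In case II, $f$ is a mixture of the normal density and of its convolutions with centred uniform densities, so A4 holds.

**Step 2: the function.** Let $D$ be the identity and $\sigma=1$ in case I. Let $D=d/dx$ and $\sigma=-1$ in case II. Let $S_kH(x)=H(x+n_ke_1)$, and let $\mu_k$ be $\mu$ without the terms of index greater than $k$. For smooth $H$,

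$$\mu_k\star DH=T_kH,\qquad\text{where }\ T_k=D+\sum_{\ell<j\le k}c_j(S_j+\sigma S_j^{-1}).$$

Let $\beta$ be the density of $\sum_{j\ge1}2^{-j}V_j$, where the $V_j$ are independent and uniform on $[-1,1]$. It is smooth and supported in $[-1,1]$. Differentiating each of the first $i$ convolution factors once shows that $\|\beta^{(i)}\|_\infty\le2^{(i+1)^2}$. Put

$$H_\ell(x)=\beta(x_1-n_\ell)\,\beta(x_2)\cdots\beta(x_d).$$

We construct smooth, compactly supported functions $H_k$ such that, with $R_k=T_kH_k$,

$$\operatorname{supp}H_k\subset\{|x_1|\le2n_k\},\qquad\operatorname{supp}R_k\subset\{n_k/2\le|x_1|\le3n_k\}.\tag{4.8}$$

This holds for $k=\ell$. Given $H_k$, split $R_k=R_k^++R_k^-$ according to the sign of $x_1$. Both parts are smooth by (4.8). Writing $S=S_{k+1}$, set

$$\Delta_{k+1}=-c_{k+1}^{-1}\big(S^{-1}R_k^++\sigma SR_k^-\big),\qquad H_{k+1}=H_k+\Delta_{k+1}.$$

The correction $\Delta_{k+1}$ is supported in

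$$E_{k+1}=\{n_{k+1}+n_k/2\le|x_1|\le n_{k+1}+3n_k\}.$$

Since $c_{k+1}(S+\sigma S^{-1})\Delta_{k+1}=-R_k-\sigma(S^{-2}R_k^++S^2R_k^-)$, the old residual cancels, and

$$R_{k+1}=T_k\Delta_{k+1}+c_{k+1}(S+\sigma S^{-1})H_k-\sigma(S^{-2}R_k^++S^2R_k^-).$$

All three terms are supported in $\{n_{k+1}-2n_k\le|x_1|\le2n_{k+1}+3n_k\}$. This gives (4.8) at rank $k+1$.

Let $h=D(H_\ell+\sum_{k>\ell}\Delta_k)$. The sum is locally finite and its terms have disjoint supports, so $h$ is smooth and nonzero. Moreover $h=DH_k$ on $\{|x_1|<n_{k+1}\}$. For $|z_1|<n_k/2$, it follows that $\mu_k\star h(z)=R_k(z)=0$.

Suppose that $\mathbb{E}|h(X)|<\infty$. The density $\tilde g$ of $Z+\zeta$ is positive, so $\mu\star|h|$ is finite almost everywhere. Letting $k\to\infty$, dominated convergence gives $\mu\star h=0$ almost everywhere. Thus $\mathbb{E}[h(X)|Z,\zeta]=0$, and so $\mathbb{E}[h(X)|Z]=0$. As $f_X>0$, the function $h$ violates (1.1). It remains to prove integrability.

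**Step 3: size of the corrections.** Let $\|H\|_{(i)}$ be the largest $L^p(dx)$ norm of the derivatives of $H$ of order at most $i$. Then $\|T_kH\|_{(i)}\le2\|H\|_{(i+1)}$, so that

$$\|\Delta_{k+1}\|_{(i)}\le4c_{k+1}^{-1}\|H_k\|_{(i+1)},\qquad\|H_{k+1}\|_{(i)}\le5c_{k+1}^{-1}\|H_k\|_{(i+1)}.$$

Let $M_k=\prod_{\ell<j\le k}c_j^{-1}$. Iterating and using the bounds on $\beta$, we get $\|\Delta_k\|_{(i)}\le e^{O(k^2)}M_k$ for each fixed $i$. Therefore $h$ and all its derivatives belong to $L^p(\mathbb{P}^X)$ as soon as

$$M_{k+1}^p\,\sup_{E_{k+1}}f_X\le e^{-k^3/3+O(k^2)}.\tag{4.9}$$

**Step 4: the density of $X$ on $E_{k+1}$.** We have $f_X\le\tilde g*\mu$ and, by A3, $\tilde g\le C\langle\cdot\rangle^{-a}$.

In case I, a point of $E_{k+1}$ is at distance at least $n_k/2$ from $\pm n_{k+1}e_1$, and at least $n_{k+1}/2$ from every other atom of $\mu$. Hence

$$\sup_{E_{k+1}}f_X\le C\big(c_{k+1}n_k^{-a}+n_{k+1}^{-a}\big).\tag{4.10}$$

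In case II, such a point is at distance at least $n_k/2$ from $[-n_{k+1},n_{k+1}]$, and at least $n_{k+1}/2$ from $[-n_k,n_k]$. Since $\mathbb{P}(|Z+\zeta|\ge r)\le Cr^{1-a}$,

$$\sup_{E_{k+1}}f_X\le C\big(c_{k+1}n_k^{1-a}+n_{k+1}^{1-a}\big)+\sum_{j\ge k+2}c_j.\tag{4.11}$$

**Step 5: choice of the parameters.** In case I, let $(b,s)=(a,m)$. We may assume $m>0$, since otherwise $m$ can be increased slightly. In case II, let $(b,s)=(a-1,m+1)$.

By assumption, there is $\theta>1$ such that $G_p(\theta)\le b/s$, with $\theta\ge p+1$ in case II. For $p=1$ in case I, this is because $G_1(\theta)\to1<a/m$ as $\theta\to\infty$. Put

$$c_k=\exp(k^2-\theta^k),\qquad n_k=\exp\{(\theta^k-k^2-k)/s\},$$

so that $c_kn_k^s=e^{-k}$. For $\ell$ large, the requirements of Step 1 hold, $c_{k+1}\le c_k/2$, and $\mu(\mathbb{R}^d)-1$ is as small as we wish. In both cases, $\sum c_kn_k^s<\infty$ gives $\mathbb{E}|\varepsilon|^m<\infty$.

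We have $\log M_k=\theta^{k+1}/(\theta-1)-k^3/3+O(k^2)$. Consequently,

$$\log\big(M_{k+1}^pc_{k+1}n_k^{-b}\big)=\Big(G_p(\theta)-\frac bs\Big)\theta^k-\frac{pk^3}3+O(k^2),$$

$$\log\big(M_{k+1}^pc_{k+2}\big)=\Big(\frac p{\theta-1}-1\Big)\theta^{k+2}-\frac{pk^3}3+O(k^2).$$

The coefficient of $\theta^k$ in the first line is nonpositive. This controls the first term of (4.10) and of (4.11). It also controls the second, because $M_{k+1}^pn_{k+1}^{-b}\le M_{k+2}^pc_{k+2}n_{k+1}^{-b}$. In case II, the coefficient of $\theta^{k+2}$ in the second line is nonpositive too. This controls the last term of (4.11), which is at most $2c_{k+2}$. Thus (4.9) holds, including when $m$ equals the threshold and $p>1$. ∎

### 4.5 Proposition 2.4

*Part 1.* Take $\phi\in\mathcal S$ with $\hat\phi$ compactly supported and $\hat\phi(0)=1$, and let $\phi_j(x)=j^d\phi(jx)$. By (W), $\phi_j=v_j*f$ for some $v_j\in L^1$. Let $g_0$ be the density proportional to $\langle z\rangle^{-d-1}$, and define

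$$g=\sum_{j\ge1}2^{-j}\,g_0*|v_j|/\|v_j\|_1.$$

Then $g$ and $f_X$ are bounded below by a multiple of $g_0$.

Let $\mathbb{E}|h(X)|<\infty$ and $\mathbb{E}[h(X)|Z]=0$. Then $h$ is tempered and $f\star h=0$ almost everywhere. Moreover,

$$\int g_0(y)\,\big((|v_j|*f)\star|h|\big)(y)\,dy\le2^j\|v_j\|_1\,\mathbb{E}|h(X)|<\infty.$$

By Fubini's theorem, $\phi_j\star h=v_j\star(f\star h)=0$ almost everywhere. Letting $j\to\infty$ gives $h=0$ almost everywhere.

*Part 2.* Steps 1 to 3 of section 4.4 do not use A3. Apply them in case I with $c_k=2^{-k}$, so that $M_k=e^{O(k^2)}$. Whatever the law of $Z$, the density $\tilde g$ tends to zero at infinity. We can therefore choose $n_k$ so large that $\tilde g(x)\le e^{-k^3}$ for $|x|\ge n_k/2$. Every point of $E_{k+1}$ is at distance at least $n_k/2$ from all atoms of $\mu$, so $f_X\le2e^{-k^3}$ on $E_{k+1}$. Hence (4.9) holds for every $p<\infty$, and $h$ does not depend on $p$. ∎

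### 4.6 Propositions 3.1 and 3.2

The difference $h$ of two candidates for $\varphi$ satisfies $\mathbb{E}[h(X)|Z]=0$. The first claim of Proposition 3.1 is thus a restatement of $L^p$-completeness.

For the second claim, $f\star|h|$ and $f\star|\nabla h|$ are locally integrable, because $g$ is locally bounded away from zero. For every smooth, compactly supported $\phi$, Fubini's theorem and an integration by parts give

$$\int\phi\cdot(f\star\partial_ih)=-\int\partial_i\phi\cdot(f\star h)=0.$$

Hence $\mathbb{E}[\partial_ih(X)|Z]=0$. By $L^p$-completeness and the positivity of $f_X$, we get $\nabla h=0$. So $h$ is constant, and the constant is zero since $\mathbb{E}[h(X)|Z]=0$.

For Proposition 3.2, let $h$ be the function built in section 4.4 or 4.5. If $\varphi$ is in the stated class, so is $\varphi+h$. The pairs $(\varphi,\eta)$ and $(\varphi+h,\eta-h(X))$ both satisfy (3.1) and generate the same $(Y,X,Z)$. ∎
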